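\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mb}[1]{\mathbf{#1}}

\begin{document}
\title{Worst-Case Rate of Multi-User Linearly Separable Computing over Finite Fields: Order for All Budgets, Leading Constant for Intermediate Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies the worst-case communication cost of serving $L$ users, each requesting a linear combination over $\F$ of $K$ subfunctions, when a server may compute $M$ subfunctions and reach $\Delta$ users. Coding is linear without subpacketization, and the number of servers is free. Namboodiri, Peter, Malak and Elia gave a scheme of rate at least $LK/(\Delta+M-1)$ and showed that it is order-optimal for $q\ge K$. Let $h=LH(\Delta/L)+KH(M/K)$, where $H$ is the $q$-ary entropy function, kept equal to $1$ beyond its maximum. We prove that the optimal rate is within a factor of $12$ of $LK/\min\{\Delta M,h\}$ for every finite field and all parameters. Our main result is that the optimal rate equals $(1+o(1))LK/h$, uniformly in $q$, whenever $1+\log_q\max\{K,L\}\ll\min\{\Delta,M\}\ll\max\{K,L\}$. The gain over the earlier scheme is unbounded for each fixed field, and can approach a factor of $2$ even when $q=K$. The main scheme uses the same messages in two covering codes, one for the users and one for the subfunctions, and it serves every demand matrix exactly.
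\end{abstract}

\section{Introduction}
When a large computation is spread over many servers, the traffic from servers to users depends on how much each server can compute and on how many users it can reach. We consider this tradeoff in the multi-user model of \cite{NPME26}. There are $L$ users, whose requests are linear combinations of $K$ subfunctions, with coefficients forming an $L\times K$ demand matrix $\mb D$. A server has two budgets: it computes at most $M\le K$ subfunctions and it transmits to at most $\Delta\le L$ users. The optimal rate $R^*$ is the smallest number of linearly coded messages that suffices for every $\mb D$.

The main theorem of \cite{NPME26} states that, over any field,
\begin{equation}\label{eq:old}
R^*\le \Delta\left\lceil\frac{L}{\Delta}\right\rceil\left\lceil\frac{K}{\Delta+M-1}\right\rceil .
\end{equation}
If $\Delta\mid L$ and $(\Delta+M-1)\mid K$, this rate is optimal over $\mathbb R$, and is within a factor of $3$ of the optimum over $\F$ for $q\ge K$. A factor of $8$ is stated there for $q\ge K$ without divisibility. The number $\Delta+M-1$ counts the free coefficients of one message. Over a finite field, the choice of \emph{which} subfunctions a message combines, and of \emph{which} users receive it, also carries information about $\mb D$. Our objective is to use all of this information at once, for the worst-case demand.

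\subsection{Related Works}
The closest work is \cite{NPME26}. It builds on the single-user study \cite{NPME25}, which corresponds to $\Delta=L$ and obtains a gap of $2$ or $3$ when $q\ge eK/M$. The multi-user problem is due to Khalesi and Elia \cite{KhE23}. They take one factor of $\mb D$ to be a low-density parity-check matrix of a covering code, and find the other factor by syndrome decoding. Their costs are the number of servers per subfunction and the average number of links. The first stage of our main scheme is their idea, adapted to per-server budgets. Tiling-based schemes appear in \cite{KhE25}, and variants with stragglers, secrecy and prescribed data assignment appear in \cite{WSJC}, \cite{JKE} and \cite{ZWCSC}, respectively.

Two further ingredients are classical. Our explicit scheme is a $q$-ary form of Lupanov's decomposition of a matrix into narrow strips \cite{Lup}; see the survey \cite{JS}. Second-moment arguments for random linear covering codes go back to Blinovskii \cite{Bli}; see also \cite{PZ}, where they are combined with direct sums of short codes.

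\subsection{Our Contributions}
Let $H_q(x)=x\log_q(q-1)-x\log_q x-(1-x)\log_q(1-x)$, and put $H(x)=H_q(\min\{x,1-1/q\})$ for $x\ge0$. Throughout,
\begin{equation}\label{eq:defs}
h=LH\!\left(\frac{\Delta}{L}\right)+KH\!\left(\frac{M}{K}\right),\qquad
n=\max\{K,L\},\qquad m=\min\{\Delta,M\},\qquad \lambda=1+\log_q n .
\end{equation}
Our results concern the worst-case rate over $\F$ in the model of \cite{NPME26}, and need no divisibility conditions.
\begin{itemize}
\item We give a two-stage scheme for $m\ge 15^3\lambda$ (Theorem~\ref{thm:main}). Together with a counting converse, it shows that
\[
R^*=(1+o(1))\frac{LK}{h}\qquad\text{if } m/\lambda\to\infty \text{ and } n/m\to\infty ,
\]
where $q$ may be fixed or may vary arbitrarily (Theorem~\ref{thm:gap}). A single covering code yields only the larger of the two terms of $h$. The new step, which yields their sum, is a small random perturbation that turns the demand-dependent output of the first stage into a second covering code.
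\item We give an explicit scheme (Theorem~\ref{thm:strip}) that determines $R^*$ within a factor of $12$ for all $q,K,L,M,\Delta$. This removes the field-size restriction from the order-optimality results of \cite{NPME26,NPME25}.
\item We deduce that \eqref{eq:old} is not order-optimal over any fixed finite field, and that its leading constant can be suboptimal for $q=K$ (Example~\ref{ex:asym}).
\end{itemize}
Neither growth condition can be dropped from the asymptotic formula (Remark~\ref{rem:limits}). We do not determine the leading constant in general outside that range.

{\bf Notations.} We write $[k]=\{1,\dots,k\}$. The weight $\|\mb x\|_0$ of a vector is the size of its support. Rows and columns of a matrix are written $\mb A(i,:)$ and $\mb A(:,j)$, and $[\mb A,\mb B]$ is horizontal concatenation. The notation $a\ll b$ means $a/b\to0$.

\section{System Model}
User $\ell\in[L]$ requests $\sum_{k=1}^K\mb D(\ell,k)f_k(W_k)$, where $\mb D\in\F^{L\times K}$ and $f_k(W_k)$ is the output of the $k$-th subfunction. After learning $\mb D$, a master node assigns the tasks. Message $r\in[R]$ is $\sum_k\mb A(r,k)f_k(W_k)$, and user $\ell$ adds up the messages with coefficients $\mb C(\ell,r)$. As in the scheme of \cite{NPME26}, each message may come from its own server, and outputs are not subpacketized. A scheme with $R$ messages is therefore a factorization
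\begin{equation}\label{eq:fact}
\mb D=\mb C\mb A,\qquad \|\mb C(:,r)\|_0\le\Delta,\qquad \|\mb A(r,:)\|_0\le M\qquad (r\in[R]).
\end{equation}
Let $R_{\mb D}$ be the least $R$ for which \eqref{eq:fact} has a solution, and let $R^*=R^*(K,L,M,\Delta)=\max_{\mb D}R_{\mb D}$.

Clearly $R^*\le LK$ and $R_{\mb X\pm\mb Y}\le R_{\mb X}+R_{\mb Y}$. Transposition gives $R^*(K,L,M,\Delta)=R^*(L,K,\Delta,M)$ and preserves the quantities in \eqref{eq:defs}. A message that exceeds the budgets can be replaced by several admissible ones, by cutting its two supports into pieces. Thus, for arbitrary $\mb C$ and $\mb A$,
\begin{equation}\label{eq:split}
R_{\mb C\mb A}\le\sum_r\left\lceil\frac{\|\mb C(:,r)\|_0}{\Delta}\right\rceil\left\lceil\frac{\|\mb A(r,:)\|_0}{M}\right\rceil .
\end{equation}

We record the facts about $H$ that we use. It is concave and nondecreasing, with $H(0)=0$ and $H(x)=1$ for $x\ge1$. Hence it is subadditive, $H(cx)\ge cH(x)$ for $c\in[0,1]$, and $H(x)\ge x$ on $[0,1]$. Moreover,
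\begin{equation}\label{eq:Hbounds}
x\log_q\frac{q-1}{x}\le H(x)\le x\log_q\frac{e(q-1)}{x}\qquad(0<x\le1).
\end{equation}
For $H_q$, this follows from $0\le-(1-x)\ln(1-x)\le x$. It passes to $H$ because $H\ge H_q$ and the right side is increasing. We also use the standard estimates
\begin{equation}\label{eq:volume}
\sum_{i=0}^{w}\binom bi(q-1)^i\le q^{bH(w/b)},\qquad
\binom bw(q-1)^w\ge\frac{q^{bH(w/b)}}{b+1},
\end{equation}
valid for integers $0\le w\le b$ and $0\le w\le(1-1/q)b$, respectively. Finally, we abbreviate
\[
\alpha=H(\Delta/L),\qquad \beta=H(M/K),\qquad R_0=LK/h ,
\]
so that $h=\alpha L+\beta K\ge\Delta+M$.

\section{Achievability Results}
This section presents two schemes. The first gives the leading constant, and the second applies to all parameters.

\begin{thm}\label{thm:main}
Consider the $(K,L,M,\Delta)$ problem over $\F$, and suppose that $\eps=(\lambda/m)^{1/3}\le 1/15$. Then
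\begin{equation}\label{eq:main}
R^*\le(1+41\eps)\,\min\left\{2,\;1+\frac{24}{\ln(n/m)}\right\}\frac{LK}{h},
\end{equation}
where the minimum is read as $2$ if $n=m$.
\end{thm}

The scheme splits the columns of the demand as $\mb D=[\mb D_1,\mb D_2]$. We first fix a very sparse matrix $\mb A_1$ and choose $\mb C_0$ with $\mb C_0\mb A_1=\mb D_1$. This uses up the connectivity budget, but almost none of the computation budget. We would then like to solve $\mb C_0\mb A_2=\mb D_2$ with a sparse $\mb A_2$. However, $\mb C_0$ depends on the demand and may be a poor parity-check matrix. The next lemma shows that a block-diagonal perturbation repairs any matrix. It also spreads the load evenly over the messages.

\begin{lem}\label{lem:perturb}
Let $p,k,t,R$ be positive integers with $p,k\le n$ and $R\le n^2$. Let $J=\lceil p/t\rceil$, and let $\omega>0$ satisfy
\begin{equation}\label{eq:cond}
R\,H(\omega/k)\ge p+12\lambda J .
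\end{equation}
For any $\mb G\in\F^{p\times R}$ and $\mb X\in\F^{p\times k}$, there are a fixed matrix $\mb E\in\F^{p\times R}$ and a random matrix $\mb B\in\F^{R\times k}$ with independent columns such that:
\begin{enumerate}
\item $\mb E$ is supported on $\bigcup_{i=1}^J\mathcal Z_i\times\mathcal S_i$, where the $\mathcal Z_i$ partition $[p]$, $|\mathcal Z_i|\le t$, and the $\mathcal S_i$ are disjoint intervals of $[R]$;
\item $(\mb G+\mb E)\mb B=\mb X$ for every outcome of $\mb B$;
\item $\Ex\|\mb B(r,:)\|_0\le\omega+1$ for every $r\in[R]$.
\end{enumerate}
\end{lem}

\begin{proof}
Partition $[p]$ into $J$ sets $\mathcal Z_i$ of size at most $z=\lceil p/J\rceil\le t$. Take $J$ disjoint intervals $\mathcal S_i$ of length $b=\lfloor R/J\rfloor$, which is positive by \eqref{eq:cond}. Put
\[
\nu=\min\{\omega/k,\,1-1/q\},\qquad w=\lfloor\nu b\rfloor,\qquad V=\binom bw(q-1)^w .
\]
By \eqref{eq:cond}, $bH(\nu)\ge RH(\nu)/J-1\ge z+12\lambda-2$. Subadditivity and \eqref{eq:Hbounds} give
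\[
bH(w/b)\ge bH(\nu)-bH(1/b)\ge z+12\lambda-3-\log_q(eb).
\]
Since $q^\lambda=qn$ and $b\le n^2$, it follows from \eqref{eq:volume} that
\[
V\ge\frac{q^{z+9}n^{12}}{e\,b(b+1)}\ge\frac{q^{z+9}n^8}{6}.
\]
In particular $V>1$, so $w\ge1$. Also,
\begin{equation}\label{eq:eta}
\eta:=\frac{Rq^{z+1}}{V}\le\frac{6}{q^8n^6}<\frac{1}{40n^6}.
\end{equation}

Let $\mathcal B$ be the set of vectors in $\F^R$ that have weight exactly $w$ on each $\mathcal S_i$ and vanish elsewhere. For $r\in\bigcup_i\mathcal S_i$, let $\mathcal B_r$ consist of those members of $\mathcal B$ whose $r$-th entry is nonzero. Then $|\mathcal B_r|=(w/b)|\mathcal B|$. Each of the sets $\mathcal B,\mathcal B_r$ is a product $\mathcal U=\prod_i\mathcal U_i$, where $\mathcal U_i$ is a set of at least $V/b$ nonzero vectors indexed by $\mathcal S_i$.

Choose the blocks $\mb E_i=\mb E(\mathcal Z_i,\mathcal S_i)$ independently and uniformly. For such a set $\mathcal U$ and for $\mb x\in\F^p$, let
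\[
Q(\mathcal U,\mb x)=|\{\mb u\in\mathcal U:(\mb G+\mb E)\mb u=\mb x\}| .
\]
For a fixed $\mb u$ with blocks $\mb u_i$, the equation says that $\mb E_i\mb u_i=(\mb x-\mb G\mb u)_{\mathcal Z_i}$ for all $i$. These are independent events of probabilities $q^{-|\mathcal Z_i|}$. Hence $\Ex Q=|\mathcal U|q^{-p}$.

Now fix two vectors $\mb u,\mb u'\in\mathcal U$. Their two equations in block $i$ hold together with probability $q^{-2|\mathcal Z_i|}$ if $\mb u_i,\mb u_i'$ are linearly independent, and with probability at most $q^{-|\mathcal Z_i|}$ otherwise. Each $\mb u_i$ has at most $q-1$ multiples in $\mathcal U_i$. Multiplying over the blocks and summing over the pairs, we get
\[
\frac{\Ex Q^2}{(\Ex Q)^2}\le\prod_{i=1}^J\left(1+\frac{(q-1)q^{z}}{|\mathcal U_i|}\right)\le e^{\eta}\le1+2\eta .
\]
By Chebyshev's inequality, $|Q/\Ex Q-1|>1/(3k)$ has probability at most $18k^2\eta$. There are at most $(R+1)k\le2n^3$ pairs $(\mathcal U,\mb x)$ in which $\mb x$ is a column of $\mb X$. Since $36n^5\eta<1$ by \eqref{eq:eta}, we can fix $\mb E$ so that $|Q/\Ex Q-1|\le1/(3k)$ for all these pairs.

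Independently for each $j\in[k]$, draw $\mb B(:,j)$ uniformly from the nonempty set of solutions $\mb u\in\mathcal B$ of $(\mb G+\mb E)\mb u=\mb X(:,j)$. Properties 1 and 2 hold by construction. For $r\in\bigcup_i\mathcal S_i$,
\[
\Pr[\mb B(r,j)\ne0]=\frac{Q(\mathcal B_r,\mb X(:,j))}{Q(\mathcal B,\mb X(:,j))}\le\frac{3k+1}{3k-1}\cdot\frac wb\le\left(1+\frac1k\right)\nu .
\]
The other rows of $\mb B$ are zero. Summing over $j$ gives $\Ex\|\mb B(r,:)\|_0\le(k+1)\nu\le\omega+1$.
\end{proof}

We now apply Lemma~\ref{lem:perturb} twice. The second perturbation disturbs the first stage, but the resulting error is cheap to cancel, because both block structures are made of intervals.

\begin{lem}\label{lem:two}
Suppose that $\eps=(\lambda/m)^{1/3}\le1/15$. Let $\rho\ge R_0$ and $s\in[0,1)$ satisfy $\rho\alpha\ge(1-s)K$.
\begin{enumerate}
\item If $s=0$, then $R^*\le(1+41\eps)\rho$.
\item If $sK\ge1$ and $\rho H\big(M/(sK)\big)\ge L$, then $R^*\le(1+41\eps)\rho+L$.
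\end{enumerate}
\end{lem}

\begin{proof}
\emph{Parameters.} Since $\alpha L\ge\Delta$ and $\beta\le1$,
\[
\rho\ge\rho\alpha\ge\frac{K\alpha L}{\alpha L+\beta K}\ge\frac{K\Delta}{\Delta+K}\ge\frac m2 .
\]
Put $R=\lceil(1+20\eps)\rho\rceil$, $t_1=\lfloor\eps m\rfloor$ and $t_2=\lceil\eps^2m\rceil$. As $\eps^2m=\lambda/\eps\ge15$, we have
\begin{equation}\label{eq:t}
R\le(1+21\eps)\rho,\qquad \lambda/\eps\le t_2\le2\eps t_1\le t_1\le\eps m .
\end{equation}
We may assume $R\le n^2$, since otherwise $R^*\le LK<R$ proves both claims.

One calculation verifies \eqref{eq:cond} in both stages. Suppose that $y=\rho H(x)\ge\max\{p-1,m/2\}$ and $t\ge\lambda/\eps$. Then $14\lambda=14\eps^3m\le\eps y$, and so
\begin{align}
p+12\lambda\lceil p/t\rceil&\le(1+12\eps)p+12\lambda\le(1+12\eps)y+14\lambda\le(1+13\eps)y\notag\\
&\le(1+20\eps)(1-3\eps)y\le R\,H\big((1-3\eps)x\big).\label{eq:check}
\end{align}

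We also need to control overloaded messages. Let $T\ge m$, and let $Y$ be a nonnegative constant plus a sum of independent Bernoulli variables, with $\Ex Y\le(1-\eps)T$. Its variance is at most $T$, and $jT-\Ex Y\ge j\eps T$ for $j\ge1$. Chebyshev's inequality and $\eps^3m\ge1$ give
\begin{equation}\label{eq:over}
\Ex\left\lceil\frac YT\right\rceil\le1+\sum_{j\ge1}\Pr[Y>jT]\le1+\sum_{j\ge1}\frac1{j^2\eps^2T}\le1+2\eps .
\end{equation}

Fix any demand matrix. Write it as $\mb D=[\mb D_1,\mb D_2]$, where $\mb D_2$ has $K_2=\lfloor sK\rfloor$ columns and $\mb D_1$ has $K_1=K-K_2$ columns. Then $1\le K_1\le\rho\alpha+1$.

\emph{First stage.} Apply Lemma~\ref{lem:perturb} with
\[
(p,k,t,\omega)=\big(K_1,\,L,\,t_1,\,(1-3\eps)\Delta\big),\qquad \mb G=\mb 0,\qquad \mb X=\mb D_1^{\intercal}.
\]
Its hypothesis is \eqref{eq:check} with $x=\Delta/L$, which also shows that $K_1\le R$. After transposing, we have a fixed $\mb A_1\in\F^{R\times K_1}$ and a random $\mb C_0\in\F^{L\times R}$ with independent rows, such that $\mb C_0\mb A_1=\mb D_1$. Each row of $\mb A_1$ has weight at most $t_1\le M$.

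The variable $Y_r=t_2+\|\mb C_0(:,r)\|_0$ has mean at most $\eps\Delta+(1-3\eps)\Delta+1\le(1-\eps)\Delta$. By \eqref{eq:over}, we can fix an outcome $\mb C_0$ with
\begin{equation}\label{eq:first}
\sum_{r=1}^R\lceil Y_r/\Delta\rceil\le(1+2\eps)R .
\end{equation}
If $s=0$, then $\mb D=\mb D_1$, and claim 1 follows from \eqref{eq:split}, \eqref{eq:t} and \eqref{eq:first}.

\emph{Second stage.} Under the hypotheses of claim 2, apply Lemma~\ref{lem:perturb} with
\[
(p,k,t,\omega)=\big(L,\,K_2,\,t_2,\,(1-3\eps)M\big),\qquad \mb G=\mb C_0,\qquad \mb X=\mb D_2 .
\]
Its hypothesis is \eqref{eq:check} with $x=M/K_2$, because $\rho H(M/K_2)\ge L\ge m$. We obtain a fixed $\mb E$, whose columns have weight at most $t_2$, and a random $\mb A_2$ with independent columns such that $(\mb C_0+\mb E)\mb A_2=\mb D_2$.

Set $\mb C=\mb C_0+\mb E$ and $\mb A=[\mb A_1,\mb A_2]$. Column $r$ of $\mb C$ has weight at most $Y_r$, which is now a fixed number. Row $r$ of $\mb A$ has weight at most $Y_r'=t_1+\|\mb A_2(r,:)\|_0$, and $\Ex Y_r'\le(1-\eps)M$. By \eqref{eq:split}, \eqref{eq:over} and \eqref{eq:first}, some outcome $\mb A_2$ satisfies
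\begin{equation}\label{eq:second}
R_{\mb C\mb A}\le\sum_{r=1}^R\lceil Y_r/\Delta\rceil\lceil Y_r'/M\rceil\le(1+2\eps)^2R .
\end{equation}

\emph{Correction.} We have $\mb D=\mb C\mb A-[\mb E\mb A_1,\mb 0]$. Let $\mathcal S_1,\dots,\mathcal S_{J_1}$ and $\mathcal S'_1,\dots,\mathcal S'_{J_2}$ be the intervals of the first and second stages, where $J_1=\lceil K_1/t_1\rceil$ and $J_2=\lceil L/t_2\rceil$. Then
\[
\mb E\mb A_1=\sum_{i,j}\mb E(:,\mathcal S_i\cap\mathcal S_j')\,\mb A_1(\mathcal S_i\cap\mathcal S_j',:).
\]
The nonempty intersections are disjoint, and each begins at the left endpoint of one of the $J_1+J_2$ intervals. So there are at most $J_1+J_2$ nonzero summands. Each summand is supported on at most $t_2$ rows and at most $t_1\le M$ columns, and can be delivered with one message per row. The correction therefore costs at most
\[
(J_1+J_2)t_2\le L+K_1t_2/t_1+2t_2\le L+3\eps R
\]
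messages. Here we used \eqref{eq:t}, $K_1\le R$ and $2t_2\le4\eps^2m\le8\eps^2R\le\eps R$. Adding \eqref{eq:second}, we get
\[
R_{\mb D}\le(1+8\eps)R+L\le(1+8\eps)(1+21\eps)\rho+L\le(1+41\eps)\rho+L .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta=\beta K/h\in(0,1)$, so that
\[
R_0\alpha=(1-\theta)K,\qquad R_0\beta=\theta L .
\]
Apply claim 1 of Lemma~\ref{lem:two} with $\rho=R_0/(1-\theta)$, and to the transposed problem with $\rho=R_0/\theta$. This gives
\begin{equation}\label{eq:onesided}
R^*\le\frac{(1+41\eps)R_0}{\max\{\theta,1-\theta\}}\le2(1+41\eps)R_0 .
\end{equation}
Put $\gamma=6/\ln(n/m)$. It remains to prove $R^*\le(1+41\eps)(1+4\gamma)R_0$ when $\gamma<1/4$. If $\min\{\theta,1-\theta\}\le2\gamma$, this follows from \eqref{eq:onesided}, because $1/(1-2\gamma)\le1+4\gamma$. We therefore assume $\min\{\theta,1-\theta\}>2\gamma$.

Transposing if necessary, let $\mu:=M/K\le\Delta/L$. Then $m\ge\mu\min\{K,L\}$ and $h\ge\Delta+M\ge\mu n$. Hence
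\[
e^{-2/\gamma}\le2\gamma<\min\{\theta,1-\theta\}\le\frac{\min\{K,L\}}{h}\le\frac{m}{\mu^2n}=\frac{e^{-6/\gamma}}{\mu^2},
\]
which shows that $\mu\le e^{-2/\gamma}$.

Choose $\rho=(1+\gamma)R_0$ and $s=(1+\gamma)\theta-\gamma$. Then $s<1$ and $\rho\alpha=(1-s)K$. Moreover $s\ge\gamma\ge e^{-1/\gamma}\ge\sqrt\mu$. It follows that $sK\ge M\ge1$ and $\ln(s/\mu)\ge1/\gamma$. Using \eqref{eq:Hbounds} and $\ln(e/s)\le1/s$, we obtain
\[
H(\mu)-sH(\mu/s)\le\mu\log_q\frac es\le\frac{\mu}{s\ln q}\le\gamma\,\frac\mu s\log_q\frac s\mu\le\gamma H(\mu/s).
\]
Thus $\beta\le(s+\gamma)H(\mu/s)=(1+\gamma)\theta H(\mu/s)$, which is the same as $\rho H(\mu/s)\ge L$. Claim 2 of Lemma~\ref{lem:two} now yields
\begin{equation}\label{eq:almost}
R^*\le(1+41\eps)(1+\gamma)R_0+L .
\end{equation}
Finally, by \eqref{eq:Hbounds}, $\gamma<1/4$ and the inequality $e^{-y}\le6/y^3$,
\[
\beta\le H(e^{-2/\gamma})\le e^{-2/\gamma}\left(1+\frac{1+2/\gamma}{\ln2}\right)\le\frac4\gamma e^{-2/\gamma}\le3\gamma^2 .
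\]
Hence $L=R_0\beta/\theta\le\frac32\gamma R_0$. Substituting this in \eqref{eq:almost} proves \eqref{eq:main}.
\end{proof}

The next scheme is explicit and places no condition on the budgets. It follows Lupanov's strip method \cite{Lup,JS}.

\begin{thm}\label{thm:strip}
For every $(K,L,M,\Delta)$ problem over $\F$ and every $t\in[\Delta]$,
\begin{equation}\label{eq:strip}
R^*\le\left\lceil\frac Lt\right\rceil\left(\frac KM+\frac{q^t-1}{q-1}\right).
\end{equation}
Consequently, $R^*\le12\,LK/\min\{\Delta M,h\}$.
\end{thm}

\begin{proof}
Cut $\mb D$ into $\lceil L/t\rceil$ strips of at most $t$ rows. Within a strip, put two nonzero columns in the same class if they are proportional. There are at most $(q^t-1)/(q-1)$ classes. A class of $k$ columns is a rank-one matrix on at most $\Delta$ rows, so $\lceil k/M\rceil$ messages deliver it. Summing over classes and strips proves \eqref{eq:strip}.

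For the second claim, we may assume $\beta K\ge\alpha L$ by transposition. Let $u\ge1$ be the largest integer with $(q^u-1)/(q-1)\le K/M$. Then $(q-1)K/M<q^{u+1}$, and \eqref{eq:Hbounds} gives $\beta K\le(u+1+\log_qe)M$. This is at most $\frac32(u+1)M$ unless $q=2$ and $u=1$. In that case $\beta K\le K<3M$. In all cases, therefore, $h\le2\beta K\le3(u+1)M$.

Take $t=\min\{\Delta,u\}$ and $j=\lceil L/t\rceil$. We have $j(t+1)\le2L$. Indeed, for $j=1$ this holds because $1\le t\le L$. For $j\ge2$, it follows from $L\ge(j-1)t+1$ and $(j-2)(t-1)\ge0$. Now \eqref{eq:strip} gives
\[
R^*\le\frac{2L}{t+1}\cdot\frac{2K}{M}\le\frac{4LK}{\min\{\Delta M,h/3\}}\le\frac{12LK}{\min\{\Delta M,h\}} .\qedhere
\]
\end{proof}

\begin{example}
Let $q=2$ and $(K,L,M,\Delta)=(120,6,10,3)$. Both divisibility conditions of \cite{NPME26} hold, and \eqref{eq:old} gives the rate $60$. With $t=3$, there are two strips, each with at most seven classes of columns. Hence $2(12+7)=38$ messages suffice for every demand.
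\end{example}

\begin{rem}
The scheme of \cite{NPME26} can be read as follows. In each block, the pivot columns determine the decoding matrix, and the other columns are then expressed through that matrix. Our split $[\mb D_1,\mb D_2]$ follows the same pattern, with a covering code in place of each of the two bases. Theorem~\ref{thm:main} is an existence result. We do not give an efficient algorithm for its task assignment, and we have not optimized its constants.
\end{rem}

\section{Converse}
In this section, we compare the two schemes with a lower bound. Its entropy term comes from the counting argument of \cite[Theorem~2]{NPME26}, carried out with the volumes of Hamming balls.

\begin{thm}\label{thm:conv}
For every $(K,L,M,\Delta)$ problem over $\F$,
\[
R^*\ge\frac{LK}{\min\{\Delta M,h\}} .
\]
\end{thm}

\begin{proof}
One message contributes to at most $\Delta M$ entries of $\mb C\mb A$. The all-ones demand thus needs at least $LK/(\Delta M)$ messages.

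After padding with zero messages, each of the $q^{LK}$ demands has a factorization \eqref{eq:fact} with $R=R^*$. By \eqref{eq:volume}, there are at most $q^{\alpha L}$ choices for a column of $\mb C$ and at most $q^{\beta K}$ choices for a row of $\mb A$. Hence $q^{LK}\le q^{hR^*}$.
\end{proof}

\begin{thm}[Optimality gap]\label{thm:gap}
For every finite field and all $K,L,M,\Delta$,
\begin{equation}\label{eq:order}
1\le\frac{R^*}{LK/\min\{\Delta M,h\}}\le12 .
\end{equation}
Along any sequence of parameters $(q,K,L,M,\Delta)$ with $m/\lambda\to\infty$, we have $LK/h\le R^*\le(2+o(1))LK/h$. If also $n/m\to\infty$, then
\begin{equation}\label{eq:sharp}
R^*=(1+o(1))\,\frac{LK}{LH(\Delta/L)+KH(M/K)} .
\end{equation}
\end{thm}

\begin{proof}
All lower bounds follow from Theorem~\ref{thm:conv}. The upper bound in \eqref{eq:order} is Theorem~\ref{thm:strip}. If $m/\lambda\to\infty$, then $\eps\to0$ and Theorem~\ref{thm:main} eventually applies. If also $n/m\to\infty$, the minimum in \eqref{eq:main} tends to $1$.
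\end{proof}

\begin{example}\label{ex:asym}
Fix $0<a<1$. Let $K=L=n\to\infty$ and $\Delta=M=\lfloor n^a\rfloor$. The rate in \eqref{eq:old} is $(1+o(1))n^{2-a}/2$. By \eqref{eq:Hbounds} and \eqref{eq:sharp},
\[
R^*=(1+o(1))\frac{n^{2-a}}{2\big(1+(1-a)\log_qn\big)} .
\]
For fixed $q$, the earlier rate exceeds the optimum by a factor asymptotic to $(1-a)\log_qn$. For $q=n$, the factor tends to $2-a$. Here $\theta=1/2$, so the first stage alone would use asymptotically twice the optimal number of messages.
\end{example}

\begin{rem}
Consider the setting in which \cite{NPME26} proves a gap of $3$, namely $q\ge K\ge L$, $\Delta\mid L$ and $(\Delta+M-1)\mid K$. There, \eqref{eq:sharp} holds as soon as $m\to\infty$. Indeed $\lambda\le2$, so Theorem~\ref{thm:gap} covers subsequences with $n/m\to\infty$. On subsequences with $n/m$ bounded, \eqref{eq:Hbounds} gives $h\le(\Delta+M)\log_q(eqn/m)=(1+o(1))(\Delta+M-1)$, so \eqref{eq:old} meets Theorem~\ref{thm:conv} asymptotically. For small budgets and $q\ge K$, the constants of \cite{NPME26} remain better than the constant in \eqref{eq:order}.
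\end{rem}

\begin{rem}\label{rem:limits}
Neither growth condition in \eqref{eq:sharp} can be omitted. If $q=2$, $K=L=n$ and $\Delta=M=\lfloor\log_2n\rfloor$, then $h=(2+o(1))\Delta M$, and Theorem~\ref{thm:conv} gives $R^*\ge(2-o(1))LK/h$. If $K=L=M=\Delta=n$, then $R_{\mb D}=\operatorname{rank}(\mb D)$, and $R^*=n=2LK/h$. The second example also shows that the constant $2$ in \eqref{eq:main} cannot be lowered. We leave open the general leading constant when $m=O(\lambda)$, and when all four of $K,L,M,\Delta$ have the same order.
\end{rem}

\end{document}
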